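# One Sum Suffices: A Simpler Proof of the GVT Guarantee for Budgeted Memory Writing

Claude

*Autonomous unpublished manuscript*

## Abstract

A budgeted memory writer sees groups of candidate memories in sequence and may keep one candidate from each group. Bhargava and Sobral Barrento showed that the grouped value-threshold (GVT) writer retains a $(1-\varepsilon)/4$ fraction of the optimal monotone submodular value when no candidate costs more than half the budget. Their proof sorts the missed optimal candidates into two classes and charges each class separately. We prove the same theorem by interleaving the writer's choices with the optimal ones and adding up the increments. The argument uses submodularity once, directly from its definition. It needs no auxiliary lemma, no classification of candidates, and no charging map.

## 1 Introduction

An agent with limited storage must decide which form of each experience to keep before it sees the next one. The MemAudit protocol [1] models this task as submodular maximization with a storage budget and at most one representation per experience. Its main algorithmic theorem [1, Theorem 5] is a constant-factor guarantee for the GVT writer.

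This note derives the guarantee from a single list. Write down the optimal choice and the writer's choice for the first experience, then both choices for the second, and so on. While storage remains, each pair adds at most twice the writer's gain, plus the threshold times the cost of the optimal choice. The whole list is worth at least the optimum, so the writer's gains cannot be small.

**Contributions.** (i) We give a one-sum proof of the GVT guarantee with its original hypotheses and constant (Theorem 4). (ii) We record a four-candidate example showing that the constant cannot be raised under those hypotheses (Proposition 3). For completeness, we also prove the other theorem of [1], the standard fact that its coverage objective is submodular (Theorem 1). All proofs are in Appendix A, and none depends on another or on a cited result.

**Relation to MemAudit.** The model, the writer, and the statements of Theorems 1 and 4 are taken from [1]. What changes is the proof of Theorem 4. Section 3 compares the two arguments step by step.

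## 2 Packages and Stores

A finite set $\mathcal U$ of candidates is partitioned into groups $G_1,\dots,G_T$, one for each experience. Candidate $u$ costs $c_u>0$, and we write $c(S)=\sum_{u\in S}c_u$. Given a budget $B>0$, a store $S\subseteq\mathcal U$ is *feasible* if

$$
c(S)\le B\qquad\text{and}\qquad |S\cap G_i|\le 1\ \text{ for all } i. \tag{1}
$$

Write $S+u$ for $S\cup\{u\}$. We treat discarding an experience as a choice $\bot$ with $c_\bot=0$ and $S+\bot=S$. A feasible store then makes exactly one choice for each group.

For a utility $F:2^{\mathcal U}\to\mathbb R$, let $\Delta(u\mid S)=F(S+u)-F(S)$. The utility is *normalized* if $F(\varnothing)=0$. It is *monotone and submodular* if

$$
0\le\Delta(u\mid S')\le\Delta(u\mid S)\qquad\text{for all } S\subseteq S' \text{ and all } u. \tag{2}
$$

This is the usual definition. Allowing $u\in S'$ or $u=\bot$ adds no condition, since then $\Delta(u\mid S')=0$.

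MemAudit scores a store by its coverage of a finite set $\mathcal R$ of evidence units:

$$
F(S)=\sum_{r\in\mathcal R}w_r\,h_r\Big(\sum_{u\in S}a_{ur}\Big). \tag{3}
$$

**Theorem 1** (Coverage utilities; [1, Theorem 1]). *If the weights $w_r$ and entries $a_{ur}$ are nonnegative, and every $h_r:[0,\infty)\to\mathbb R$ is concave and nondecreasing with $h_r(0)=0$, then the utility (3) is normalized, monotone, and submodular.*

The guarantee below therefore applies to (3), although it does not use this special form.

**Definition 2** (Package optimum). *$\mathrm{OPT}$ is the largest value of $F$ on a feasible store.*

## 3 The Reference Writer and Its Guarantee

GVT with threshold $\lambda\ge0$ starts from $X_0=\varnothing$ and processes the groups in order. A candidate $u\in G_i$ is *admissible* if it fits and passes the threshold:

$$
c(X_{i-1})+c_u\le B\qquad\text{and}\qquad \Delta(u\mid X_{i-1})\ge\lambda c_u .
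$$

The writer takes an admissible candidate $x_i$ of largest marginal $\Delta(x_i\mid X_{i-1})$, or $x_i=\bot$ if there is none. It then sets $X_i=X_{i-1}+x_i$. The output $X=X_T$ satisfies (1), and the *gains* $g_i=F(X_i)-F(X_{i-1})$ sum to $F(X)$ when $F$ is normalized.

Given a grid of thresholds, GVT makes one run for each and returns the best output. Ties may be broken arbitrarily. Our proofs also hold unchanged if the threshold test is strict.

**Proposition 3** (The constant is tight). *For all $\varepsilon\in[0,1]$ and $\eta>0$, there is a modular instance with $0<c_u\le B/2$ on which GVT with the single threshold $\lambda=(1-\varepsilon)\mathrm{OPT}/(2B)$ obtains at most $\big(\tfrac{1-\varepsilon}{4}+\eta\big)\mathrm{OPT}$.*

**Theorem 4** (GVT guarantee; [1, Theorem 5]). *Assume that $F$ is normalized, monotone, and submodular, and that $0<c_u\le B/2$ for all $u\in\mathcal U$. Let $\varepsilon\in[0,1]$. If some threshold $\lambda$ in the grid satisfies*

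$$
(1-\varepsilon)\frac{\mathrm{OPT}}{2B}\le\lambda\le\frac{\mathrm{OPT}}{2B},
$$

*then GVT returns a store of value at least $(1-\varepsilon)\mathrm{OPT}/4$.*

Two changes simplify the proof. First, for an optimal store $O$, we build $X\cup O$ in arrival order. Each increment is then compared directly with a marginal that the writer saw, and marginals at the final store never appear. Second, every candidate $u\in G_i$ that fits obeys the same bound, $\Delta(u\mid X_{i-1})\le g_i+\lambda c_u$. We therefore never ask whether an optimal candidate was missed, or why. Table 1 lists the steps that this removes.

**Table 1.** The two proofs of Theorem 4.

| Step | Proof in [1] | Proof here |
|---|---|---|
| Budget | Low spending leaves room for every candidate | Same observation |
| Bound on the optimum | Invokes $\mathrm{OPT}\le F(X)+\sum_{u\in O\setminus X}\Delta(u\mid X)$ | Adds the increments of one list |
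| Submodularity | Used for that inequality, then again to return to arrival time | Used once, as (2) |
| Optimal candidates | Stored, missed below threshold, or missed while admissible | One bound for all |
| Accounting | Two charge totals and an injection | One sum |

## 4 Related Work

**Threshold rules.** The observation that a threshold algorithm either earns enough or has room left is standard. It appears for cardinality constraints in Gupta et al. [2, Lemma 4.1] and Badanidiyuru et al. [3], and for knapsack constraints in Huang, Kakimura, and Yoshida [4]. We use it as [1] does. Pham et al. [5] obtain $1/4-\varepsilon$ for monotone budgeted $k$-submodular maximization with equal costs within each group, using a different acceptance rule. For unequal costs they analyze a randomized rule, and their Lemma 3 also bounds each step by a gain term plus a cost term.

**Greedy choice within groups.** The factor two in our sum is the classical loss of greedy selection over a partition matroid [6, 7]. Two later analyses are the closest to ours. Chakrabarti and Kale [8, Lemma 11] bound the value of the union of the algorithm's elements and the optimum using marginals recorded on arrival, with one telescoping sum for each of the two sets. Buchbinder et al. [9, Lemma 3.2] analyze greedy without a budget one group at a time, tracking the current store together with the optimal choices still to come. Our interleaved list is a variant of these arguments.

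## 5 Scope and Limitations

The proof in [1] is the only earlier proof of Theorem 4 that we know, and it already fits in a paragraph. Our saving is in the number of steps to be checked more than in length, and the ingredients are the classical ones credited above. We keep the assumptions of exact marginals and costs at most $B/2$. Proposition 3 concerns a grid with one threshold and does not rule out a better ratio for richer grids.

## References

Lemma numbers refer to the arXiv versions.

[1] N. Bhargava and R. Sobral Barrento. MemAudit: An exact package-oracle evaluation protocol for budgeted long-term LLM memory writing. arXiv:2605.02199, 2026.

[2] A. Gupta, A. Roth, G. Schoenebeck, and K. Talwar. Constrained non-monotone submodular maximization: Offline and secretary algorithms. arXiv:1003.1517, 2010.

[3] A. Badanidiyuru, B. Mirzasoleiman, A. Karbasi, and A. Krause. Streaming submodular maximization: Massive data summarization on the fly. In *KDD*, pages 671–680, 2014.

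[4] C.-C. Huang, N. Kakimura, and Y. Yoshida. Streaming algorithms for maximizing monotone submodular functions under a knapsack constraint. *Algorithmica*, 82(4):1006–1032, 2020.

[5] C. V. Pham, Q. C. Vu, D. K. T. Ha, and T. T. Nguyen. Streaming algorithms for budgeted $k$-submodular maximization problem. arXiv:2109.08863, 2021.

[6] M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey. An analysis of approximations for maximizing submodular set functions II. *Mathematical Programming Study*, 8:73–87, 1978.

[7] B. Lehmann, D. Lehmann, and N. Nisan. Combinatorial auctions with decreasing marginal utilities. *Games and Economic Behavior*, 55(2):270–296, 2006.

[8] A. Chakrabarti and S. Kale. Submodular maximization meets streaming: Matchings, matroids, and more. *Mathematical Programming*, 154:225–247, 2015. arXiv:1309.2038.

[9] N. Buchbinder, M. Feldman, Y. Filmus, and M. Garg. Online submodular maximization: Beating 1/2 made simple. arXiv:1807.05529, 2018.

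## A Deferred Proofs

**Proof of Theorem 1.** We use the standard chord argument. All three properties survive nonnegative linear combinations, so consider one term $h(z(S))$, where $h=h_r$ and $z(S)=\sum_{u\in S}a_{ur}$. It is normalized and monotone because $h(0)=0$ and both $h$ and $z$ are nondecreasing.

Let $S\subseteq S'$ and $u\notin S'$, and put $p=z(S)$ and $q=z(S'+u)$. The numbers $z(S+u)$ and $z(S')$ lie in $[p,q]$ and sum to $p+q$. Let $\ell$ be an affine function that agrees with $h$ at $p$ and $q$. Concavity gives $h\ge\ell$ on $[p,q]$, so

$$
h(z(S+u))+h(z(S'))\ge \ell(z(S+u))+\ell(z(S'))=h(p)+h(q).
$$

Rearranging gives the second inequality of (2). $\square$

**Proof of Proposition 3.** Take $B=2$, $\delta=\min\{\eta,1\}$, and four singleton groups with additive values. The first two candidates each cost $(1+\delta)/2$ and have value $1-\varepsilon+\delta$ per unit cost. The last two each have cost $1$ and value $2$. No candidate has value above $2$ per unit cost, so $\mathrm{OPT}=4$ and $\lambda=1-\varepsilon$. GVT accepts the first two candidates, after which neither of the others fits. Its value is $(1-\varepsilon+\delta)(1+\delta)\le1-\varepsilon+3\eta$. $\square$

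**Proof of Theorem 4.** It suffices to show that the run with threshold $\lambda$ has $F(X)\ge\lambda B/2$. Suppose not. Each write gains at least $\lambda$ times its cost, so $\lambda c(X)\le F(X)<\lambda B/2$. Thus $c(X)<B/2$, and every candidate fits when it arrives.

Let $o_1,\dots,o_T$ be the choices of an optimal store $O$, and build $X\cup O$ in the order

$$
o_1,\,x_1,\ o_2,\,x_2,\ \dots,\ o_T,\,x_T .
$$

The $i$th pair comes after all of $X_{i-1}$. So by (2), $x_i$ adds at most $g_i$, and $o_i$ adds at most $\Delta(o_i\mid X_{i-1})$. This marginal is at most $g_i+\lambda c_{o_i}$, since otherwise $o_i$ would have passed the threshold and beaten $x_i$. Adding the increments gives

$$
2\lambda B\le\mathrm{OPT}\le F(X\cup O)\le\sum_{i=1}^{T}\big(2g_i+\lambda c_{o_i}\big)\le 2F(X)+\lambda B<2\lambda B,
$$

a contradiction. $\square$
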